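# Kriging with a Random Trend and No Rigorous Step: Nondegenerate Limits Are Almost Surely Stationary and Reached Superlinearly

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to optimize an expensive function with a surrogate is to interpolate all known values, minimize the interpolant, evaluate the function at the minimizer, and repeat. This iteration can converge to a nonstationary point. Surrogate management frameworks therefore back it with a poll step or a trust-region step.

We study the iteration with no such safeguard, for exact function values. The surrogate is a kriging interpolant with a fixed Matérn kernel of smoothness $\nu>3$. Its trend is perturbed once, at the start, by a sufficiently smooth Matérn Gaussian field of arbitrarily small variance. For every sufficiently smooth objective, the following holds with probability one: if the iterates converge and the surrogate Hessians at the iterates have a positive definite limit, then the limit point is stationary and the R-order of convergence exceeds one. Consequently, if the objective has a unique, interior, nondegenerate global minimizer in a box, a fine enough initial design makes the iteration converge to it superlinearly with probability arbitrarily close to one. The proof shows that a loss of geometry in the sample set is dynamically unstable.

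**Keywords:** Surrogate modeling, search step, kriging, sample set geometry, superlinear convergence.

## 1 Introduction

Consider the problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ is smooth and expensive and its derivatives are unavailable. A common surrogate for $f$ is the sum of a cheap trend, such as a constant or a low-fidelity model, and a kernel correction that interpolates the known values. The most direct use of this surrogate is to evaluate $f$ at its minimizer and refit. As Jones [14] illustrates, the resulting method may fail to find even a local minimizer.

The standard remedy is the management framework of Booker et al. [4], where the surrogate drives an optional search step and a poll step secures convergence. Gratton and Vicente [13] showed that a derivative-free trust-region step can replace the poll. In both frameworks the guarantee comes from the rigorous step. Other analyses also rely on a device that forces informative samples. Examples are geometry correction [7, 8], finite differences [22], sampling aimed at the gradient [24], and exploration of the domain [6, 10, 17].

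Experiments suggest that such devices are needed less often than the theory indicates. Fasano, Morales, and Nocedal [12] obtained good results from a model-based method with no geometry phase. De Ath et al. [9] found mostly greedy use of a kriging surrogate to be very competitive. On the other hand, Scheinberg and Toint [21] showed by example that geometry cannot be ignored altogether. This leaves open whether the failures that motivate the rigorous step are typical or exceptional.

This paper answers the question for kriging surrogates that keep positive curvature at the limit. We remove the rigorous step, so that each iteration makes one evaluation, at a minimizer of the surrogate. There is no trust region, proximal term, acceptance test, or exploration. The only randomness is one arbitrarily small Gaussian perturbation of the trend. For a Matérn kernel with $\nu>3$ and any fixed, sufficiently smooth $f$, we prove that almost surely the method does not converge to a nonstationary point at which the limiting surrogate has a positive definite Hessian. This holds in every dimension, even when the initial design is a single point.

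A second contribution is the rate. Under the same hypotheses, the error is eventually squared every $M$ evaluations, up to a constant factor, where $M$ depends only on the dimension and on two smoothness parameters (Theorem 3.1). After a transient that we do not bound, accuracy $\epsilon$ thus costs $O(\log\log(1/\epsilon))$ evaluations. In one variable, superlinear convergence of successive parabolic interpolation is classical [5]. In several variables we know of no published proof of stationarity, or of a rate, for the unsafeguarded iteration. The rates in [6, 10, 17, 24], which concern safeguarded methods under different hypotheses, are at best linear. Our result is not a global convergence theorem in the sense of [13], since it says nothing about degenerate limits. Theorems 3.2 and 3.3 give conditions under which its hypothesis holds.

The proof rests on the observation that the new basis functions of the interpolation space obey a recurrence of Lanczos type. If the gradient remains uncertain in some direction while the evaluations stop giving information about it, the recurrence amplifies perturbations in that direction. Only a very thin set of trends can then sustain this state. The use of instability to exclude bad limits recalls the avoidance of strict saddles by gradient descent [18]. Perturbed data have been used to justify greedy bandit algorithms [15], and a random function added once to a model appears in [20].

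Section 2 describes the method. Section 3 contains the convergence theory. Section 4 shows by example that the perturbation cannot be dropped, and Section 5 lists what remains open.

## 2 A surrogate framework without rigorous steps

### 2.1 The removal of the rigorous step

In [13, Algorithm 2.1], a search point is accepted if it gives sufficient decrease, and otherwise a trust-region step is taken. We keep only the search step and accept every point that it proposes. Let $K$ be the Matérn kernel on $\mathbb R^n$ with smoothness $\nu>3$ and a fixed length scale.

**Algorithm 2.1 Surrogate Optimization by Search Steps Only**

**Initialization:** Choose a finite nonempty set $X_0\subset\mathbb R^n$ and a trend $m:\mathbb R^n\to\mathbb R$. Evaluate $f$ on $X_0$. Set $k=0$.

**Surrogate Step:** Let $s_k=m+\sum_{y\in X_k}c_yK(\cdot,y)$, with the coefficients determined by $s_k=f$ on $X_k$.

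**Search Step:** Choose $x_{k+1}$ with $\nabla s_k(x_{k+1})=0$, normally a local or global minimizer of $s_k$. Evaluate $f(x_{k+1})$, set $X_{k+1}=X_k\cup\{x_{k+1}\}$, increase $k$ by one, and go to the Surrogate Step.

A *run* is any infinite sequence $(x_k)_{k\ge1}$ that can be produced in this way. Our almost sure statements hold for all runs at once, so the rule for choosing among stationary points is arbitrary.

### 2.2 The surrogates as orthogonal projections

We use some standard facts [23]. The kernel is radial, strictly positive definite, and real analytic off the diagonal. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^r(\mathbb R^n)$, $r=\nu+n/2$, with an equivalent norm. We write $\|\cdot\|$ for the norm of $\mathcal H$ and the associated operator norms, and $|\cdot|$ for Euclidean and induced norms in finite dimension. By Sobolev embedding, there is $\kappa$ such that
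$$
|\nabla^ih(x)|\le\kappa\|h\|,\qquad h\in\mathcal H,\quad x\in\mathbb R^n,\quad i=0,1,2,3. \tag{1}
$$
Put $K_x=K(\cdot,x)$. The map $x\mapsto K_x$ has a derivative $E(x):\mathbb R^n\to\mathcal H$, characterized by $E(x)^*h=\nabla h(x)$. By (1), $\|E(x)\|\le\kappa$ and $\|E(x)-E(y)\|\le\kappa|x-y|$.

Let $P_k$ be the orthogonal projection onto the span of $\{K_y:y\in X_k\}$, and let $R_k=I-P_k$. The range of $R_k$ consists of the functions in $\mathcal H$ that vanish on $X_k$. The kriging standard deviation is $\sigma_k(x)=\|R_kK_x\|$. When $x_k\notin X_{k-1}$, the difference $P_k-P_{k-1}$ projects onto the unit vector
$$
v_k=\pm R_{k-1}K_{x_k}/\sigma_{k-1}(x_k).
$$
These are the Newton basis functions of [19]. If $e\in\mathcal H$ agrees with $f-m$ on $X_k$, then
$$
s_k=m+P_ke=s_{k-1}+\xi_kv_k,\qquad \xi_k=\langle e,v_k\rangle. \tag{2}
$$
We also write
$$
d_k=x_{k+1}-x_k,\qquad \delta_k=\operatorname{dist}(x_k,X_{k-1}),\qquad g_k=\nabla v_k(x_k)=\pm\nabla\sigma_{k-1}(x_k).
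$$
The last equality follows by differentiating $\sigma_{k-1}^2$. The vector $g_k$ measures how much the evaluation at $x_k$ reveals about the gradient there.

## 3 Convergence to first-order stationarity

A *test function* is a smooth function with compact support. The space $H^r_{\rm loc}$ consists of the functions whose products with all test functions lie in $\mathcal H$. It contains $C^\infty(\mathbb R^n)$ and is contained in $C^3(\mathbb R^n)$.

**Assumption 3.1** *The objective $f\in H^r_{\rm loc}$ and the design $X_0$ are fixed before the trend is drawn.*

**Assumption 3.2** *The trend is $m=m_0+Z$. Here $m_0\in H^r_{\rm loc}$ is fixed, and $Z$ is a centered Gaussian field with Matérn covariance of smoothness $\nu'>r$ and any positive variance.*

The condition $\nu'>r$ makes $m$ a random element of $H^r_{\rm loc}$. Its Cameron–Martin space is $H^{r'}(\mathbb R^n)$, with $r'=\nu'+n/2$. We use only the following consequence [3]. If the test functions $\psi_1,\dots,\psi_q$ are orthonormal in the Cameron–Martin norm, then
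$$
m=m^\perp+\gamma_1\psi_1+\dots+\gamma_q\psi_q, \tag{3}
$$
where the $\gamma_i$ are independent standard normal variables, independent of $m^\perp$. All sets of trends considered below are projections of Borel subsets of products of Polish spaces. They are therefore universally measurable [16], and Fubini's theorem applies to them through (3).

For a bounded run we may take $e=\zeta(f-m)$ in (2) for all $k$, where $\zeta$ is a test function equal to one on a large ball. The sequence $P_ke$ converges in $\mathcal H$. Hence $s_k$ converges uniformly, with its derivatives up to order three, to a function $s_\infty$. Since $\nabla s_{k-1}(x_k)=0$, we also have
$$
\nabla f(x_k)=E(x_k)^*R_{k-1}e. \tag{4}
$$
Our task is thus to show that $\|R_{k-1}E(x_k)\|$, the kriging standard deviation of the gradient, becomes small.

**Definition 3.1** *A run has the nondegenerate limit $x_*$ if $x_k\to x_*$ and the matrix $\lim_k\nabla^2s_{k-1}(x_k)=\nabla^2s_\infty(x_*)$ is positive definite.*

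This condition involves only quantities that the algorithm computes. We begin by excluding the most obvious failure, in which the search step returns a point that has already been sampled.

**Lemma 3.1** *Let Assumptions 3.1 and 3.2 hold. Almost surely, for every run and every $k\ge1$, one has $x_k\notin X_{k-1}$ and $\nabla^2s_{k-1}(x_k)$ is nonsingular.*

**Proof.** We use an argument familiar from the study of zeros of random fields [2]. Let $\Theta(m,x)\in\mathbb R^q$ be affine in $m$ and $C^1$ in $x$, where $x$ ranges over an open subset of $\mathbb R^d$. Suppose that, for each $x$, its linear part $L(x)$ maps the test functions onto $\mathbb R^q$. Near any given $x$, there is then a $q$-dimensional space $\Psi$ of test functions on which $L$ is invertible. Thus
$$
\Theta(m+\psi,x)=L(x)\big(\psi-\Gamma_m(x)\big),\qquad\psi\in\Psi,
$$
for a $C^1$ map $\Gamma_m$ into $\Psi$. If $d<q$, the range of $\Gamma_m$ is a null set. If $d=q$, its critical values form a null set by Sard's theorem, and it maps null sets to null sets. From (3) and a countable covering we obtain two facts.

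(A) If $d<q$, then almost surely $\Theta(m,\cdot)$ has no zero.

(B) If $d=q$ and $\mathcal N$ is a given Borel null set, then almost surely every zero of $\Theta(m,\cdot)$ lies outside $\mathcal N$ and has a nonsingular Jacobian.

Let $\mathcal X_k$ be the set of tuples $(x_1,\dots,x_k)$ of distinct points outside $X_0$. Each tuple defines $s_j$, $v_j$, and $g_j$, with the plus sign. Put $\Theta=(\nabla s_{j-1}(x_j))_{j=1}^k$. Its linear part is $\psi\mapsto(\nabla(R_{j-1}\psi)(x_j))_j$. This map is onto, since a test function can vanish on $X_k$ and have arbitrary gradients there. The Jacobian of $\Theta$ is block triangular, with diagonal blocks $\nabla^2s_{j-1}(x_j)$.

The function $\sigma_{j-1}^2$ is analytic and positive off $X_{j-1}$ and tends to zero at $X_{j-1}$. It is therefore nonconstant on each component of the complement of $X_{j-1}$, and its critical points form a null set. Hence the tuples with some $g_j=0$ form a relatively closed null set $\mathcal N\subset\mathcal X_k$. By (B), almost surely all zeros of $\Theta$ avoid $\mathcal N$ and have nonsingular diagonal blocks.

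Next we append one component to $\Theta$ on $\mathcal X_k\setminus\mathcal N$, in either of two ways.

* For $y\in X_0$, append the first entry of $\nabla s_k(y)$. The linear part remains onto, for the same reason as before.
* For $1\le a\le k$, append $g_a^\top\nabla s_k(x_a)$. Take a test function $\psi$ with $\psi=v_a$ on $X_k$ and $\nabla\psi(x_j)=\nabla(P_{j-1}v_a)(x_j)$ for all $j$. The linear part of $\Theta$ vanishes at $\psi$, while that of the new component equals $-|g_a|^2\neq0$. The enlarged linear part is again onto.

By (A), almost surely $s_k$ has no stationary point in $X_k$ whenever $(x_1,\dots,x_k)\in\mathcal X_k$ is a zero of $\Theta$. This includes the case $k=0$. The lemma follows by induction on $k$. ■

We now divide the runs with a nondegenerate limit into countably many families with uniform constants.

**Definition 3.2** *Fix positive integers $k_0,\Lambda$ and open balls $B_1,\dots,B_{k_0},U$ with rational centers and radii. Put $B_k=U$ for $k>k_0$. Fix a test function $\zeta$ equal to one within distance $2$ of $X_0$ and of these balls. The corresponding local class is the set of trends $m$ for which $e=\zeta(f-m)$ satisfies $\|e\|\le\Lambda$ and there is a run such that:*

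1. *for all $k\ge1$, $x_k\notin X_{k-1}$ and $x_k$ is the only stationary point of $s_{k-1}$ in $B_k$;*
2. *for all $k\ge k_0$, $\nabla^2s_k\succeq\Lambda^{-1}I$ on $U$.*

A trend in a given class has exactly one such run, which we call its run. By Lemma 3.1 and the convergence of $s_k$, almost surely every run with a nondegenerate limit arises from some local class. On $U$ we have $s_k=f-R_ke$, so the derivatives of $s_k$ up to order three are bounded there, uniformly over $k$ and over the class.

Until the end of the proof of Theorem 3.1, we fix a local class. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $f$, $K$, the law of $Z$, the class, and an integer $p$ fixed below, but not on the particular trend or iteration. The same applies to the thresholds implicit in the words "sufficiently small".

For $j>k_0$, define
$$
H_j=\int_0^1\nabla^2s_j(x_j+\tau d_j)\,d\tau,\qquad D_j=\int_0^1E(x_j+\tau d_j)\,d\tau,\qquad T_j=D_jH_j^{-1}E(x_j)^*.
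$$
The first assertion of the next lemma is the recurrence mentioned in the introduction.

**Lemma 3.2** *For $j>k_0$, the vector $R_jT_jv_j$ is a nonzero multiple of $v_{j+1}$. Moreover,*
$$
c|d_j|\le|g_j|\le C\,\frac{|v_j(x_{j+1})-v_j(x_j)|}{|d_j|}, \tag{5}
$$
$$
|d_j|^2\le C(\delta_j+\delta_{j+1}). \tag{6}
$$

**Proof.** Since $\nabla s_j(x_{j+1})=0$ and $\nabla s_j(x_j)=\xi_jg_j$, we have $H_jd_j=-\xi_jg_j$. Therefore
$$
R_jK_{x_{j+1}}=R_j(K_{x_{j+1}}-K_{x_j})=R_jD_jd_j=-\xi_jR_jT_jv_j.
$$
The left side is nonzero because $x_{j+1}\notin X_j$. This proves the first assertion. The bound $|\xi_j|\le\Lambda$ gives the first inequality in (5).

By strong convexity, both $s_j(x_j)-s_j(x_{j+1})$ and $s_{j-1}(x_{j+1})-s_{j-1}(x_j)$ are at least $|d_j|^2/(2\Lambda)$. Adding them gives
$$
|d_j|^2\le\Lambda|\xi_j|\,|v_j(x_{j+1})-v_j(x_j)|.
$$
Together with $|\xi_j||g_j|\le C|d_j|$, this yields the second inequality in (5). It also yields (6), because $v_j$ is $\kappa$-Lipschitz and vanishes on $X_{j-1}$, and both points lie within $\delta_j+\delta_{j+1}$ of that set. ■

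The next result says that, in a small ball, only boundedly many evaluations can reveal much about the gradient. Its proof is a scale-dependent version of the determinant potential used for linear bandits [1]. Put
$$
N=8n(n+3).
$$

**Lemma 3.3** *Let $I$ be a set of indices larger than $k_0$, and let $(\rho_j)_{j\in I}$ be a nondecreasing sequence of sufficiently small positive numbers. Suppose that there is a point $y$ with $|x_j-y|\le\rho_j$ and $|x_{j+1}-y|\le\rho_j$ for all $j\in I$. Then $|g_j|\le\rho_j^{3/2}$ for all but at most $N$ indices $j\in I$.*

**Proof.** Let $n'=n(n+3)/2$. Let $J:\mathcal H\to\mathbb R^{n'}$ list the first and second partial derivatives at $y$, scaled by a constant so that $\|J\|\le1$. The matrices $A_j=JR_jJ^*$ have eigenvalues in $[0,1]$ and decrease with $j$. By Taylor's formula and (1), there are vectors $a_j$ with $|a_j|\le C$ such that
$$
\left|\frac{h(x_{j+1})-h(x_j)}{|d_j|}-a_j^\top Jh\right|\le C\rho_j^2\|h\|,\qquad h\in\mathcal H.
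$$
Functions in the range of $R_{j+1}$ vanish at $x_j$ and $x_{j+1}$, so $a_j^\top A_{j+1}a_j\le C\rho_j^4$.

Suppose that $|g_j|>\rho_j^{3/2}$. Since $v_j$ lies in the range of $R_{j-1}$, inequality (5) gives
$$
a_j^\top A_{j-1}a_j\ge(a_j^\top Jv_j)^2\ge c\rho_j^3.
$$
All generalized eigenvalues of $A_{j+1}+\rho_j^4I$ relative to $A_{j-1}+\rho_j^4I$ are at most one, and we have just shown that one of them is at most $C\rho_j$. Hence
$$
\det(A_{j+1}+\rho_j^4I)\le C\rho_j\det(A_{j-1}+\rho_j^4I). \tag{7}
$$
Define
$$
\Phi(A,\rho)=\sum_{i=1}^{n'}\min\left\{4,\frac{\log\lambda_i(A)}{\log\rho}\right\}\in[0,4n'],
$$
where a zero eigenvalue contributes $4$. Then $\rho^{\Phi}\le\det(A+\rho^4I)\le2^{n'}\rho^{\Phi}$. For small $\rho_j$, inequality (7) therefore gives
$$
\Phi(A_{j+1},\rho_j)\ge\Phi(A_{j-1},\rho_j)+\tfrac12.
$$
The function $\Phi$ does not decrease when $A$ decreases or when $\rho$ increases. Thus there are at most $8n'$ such indices of each parity, and $16n'=N$. ■

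Lemma 3.3 leaves two explanations for a long sequence of small $g_j$. Either the gradient is already known, or the sample set has lost its geometry. To rule out the second, we perturb the trend near a single iterate. The perturbations are taken from a family of polynomial size.

**Lemma 3.4** *There are a constant $C_0$ and a positive integer $b$, with $b$ depending only on $n,\nu,\nu'$, for which the following holds. For every sufficiently small $\delta>0$ there is a family $\mathcal F_\delta$ of at most $\delta^{-b}$ test functions. Each $\psi\in\mathcal F_\delta$ is supported in a closed ball $B_\psi$ of radius $\delta$ and satisfies $\|\psi\|_{H^{r'}}\le\delta^{-b}$.*

*Given $x\in U$ and a unit vector $\varphi\in\mathcal H$ with $\varphi(x)=0$, some $\psi\in\mathcal F_\delta$ satisfies $x\in B_\psi$ and*
$$
|\nabla\psi(x)-\nabla\varphi(x)|\le C_0\delta,\qquad \sup|\nabla\psi|\le C_0,\qquad \sup|\nabla^2\psi|\le C_0/\delta, \tag{8}
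$$
*and agrees on the zero set of $\varphi$ with a function $q\in\mathcal H$ such that $\|q\|\le C_0$.*

**Proof.** Let $B$ be the open unit ball. Let $\chi$ be a test function supported in $B$ and equal to one on $B/2$. Choose $y$ in the lattice $\frac{\delta}{2\sqrt n}\mathbb Z^n$ with $|x-y|\le\delta/4$, and put $\hat\varphi(u)=\varphi(y+\delta u)$.

The Bramble–Hilbert lemma, which also holds for fractional orders [11], states that the $H^r(B)$ distance from a function to the polynomials of degree less than $r$ is at most a constant times its seminorm of order $r$. By scaling, there is such a polynomial $\pi$ with
$$
\|\hat\varphi-\pi\|_{H^r(B)}\le C\delta^{r-n/2}.
$$
Since $\hat\varphi$ is bounded, the coefficients of $\pi$ are bounded by a constant. We may round them to multiples of $\delta^r$ without changing the form of the estimate. Set
$$
\psi=(\chi\pi)\Big(\frac{\cdot-y}{\delta}\Big),\qquad q=\psi-\chi\Big(\frac{\cdot-y}{\delta}\Big)\varphi .
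$$
Rescaling by $\delta\le1$ multiplies the $H^r(\mathbb R^n)$ norm by at most $\delta^{n/2-r}$, so $\|q\|\le C$. Clearly $\psi=q$ wherever $\varphi=0$.

Let $B_\psi$ be the closed ball of radius $\delta$ around $y$. The function $q$ is supported in $B_\psi$ and has bounded second derivatives, so $|\nabla q|\le C\delta$. Also $|\varphi|\le2\kappa\delta$ on $B_\psi$, and the cutoff equals one near $x$. These facts give (8).

Finally, $\|\psi\|_{H^{r'}}\le C\delta^{n/2-r'}$. There are at most $C\delta^{-n}$ choices of $y$ and $C\delta^{-r}$ choices of each coefficient of $\pi$. This determines $b$. ■

We now fix
$$
p=N+8b+8
$$
and describe the event to be excluded.

**Definition 3.3** *Let $\alpha$ and $\delta$ be negative integer powers of two with $\delta\le\alpha^7$. A run stagnates at $k>k_0$, with parameters $(\alpha,\delta)$, if:*

1. $\|R_{k-1}E(x_k)\|\ge\alpha$;
2. $2\delta<\delta_k\le4\delta$;
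3. *$|g_j|\le\alpha^7$ for all $k\le j\le k+p$, and $|g_j|\le\delta^{1/2}$ for all but at most $N$ of these indices.*

Suppose that this occurs with $\alpha$ sufficiently small, and put $\varepsilon=\alpha^7$ and $F=R_{k+p}E(x_k)$. By (5), the points $x_k,\dots,x_{k+p+1}$ lie within $C\varepsilon$ of $x_k$. Hence $|E(x_k)^*v_j|\le C\varepsilon$ for $k\le j\le k+p$. It follows that
$$
\|R_jE(x_k)-F\|\le C\varepsilon\quad(k-1\le j\le k+p),\qquad \|F\|\ge\alpha/2. \tag{9}
$$
Let $\varphi$ be a unit vector with $|F^*\varphi|=\|F\|$. It lies in the range of $F$, so it vanishes on $X_{k+p}$ and satisfies $\nabla\varphi(x_k)=F^*\varphi$. We call $\psi\in\mathcal F_\delta$ *adapted* to the stagnation if it satisfies the conclusion of Lemma 3.4 for $x=x_k$ and such a $\varphi$. By that lemma, an adapted function exists.

The following instability estimate is the center of the analysis.

**Lemma 3.5** *Let $\alpha$ be sufficiently small. Suppose that $m$ and $m'=m+t\psi$ belong to the local class, that both runs stagnate with parameters $(\alpha,\delta)$, and that $\psi\in\mathcal F_\delta$ is adapted to both stagnations. Then*
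$$
|t|\le2\delta^{(p-N)/4}.
$$

**Proof.** Assume that $t\ne0$. Primes refer to the run of $m'$. Note that $e'=e-t\psi$.

*Step 1: the runs have a common past.* Let the stagnations occur at $k$ and $k'$, say with $k\le k'$. By condition 2, the ball $B_\psi$ is disjoint from $X_{k-1}$ and from $X'_{k'-1}$.

If $j\le k$ and $X_{j-1}=X'_{j-1}$, then $s'_{j-1}=s_{j-1}+t\psi$. For $j<k$, the point $x_j\notin B_\psi$ is then stationary for $s'_{j-1}$, and uniqueness in $B_j$ gives $x'_j=x_j$. Hence $X'_{k-1}=X_{k-1}$. If $k<k'$, the same argument applied to $x'_k\notin B_\psi$ would give $x'_k=x_k\in B_\psi$, a contradiction. Thus $k'=k$.

In particular $|x_k-x'_k|\le2\delta$. All points $x_j,x'_j$ with $k\le j\le k+p+1$ therefore lie within $C\varepsilon$ of $x_k$.

*Step 2: distances between the runs.* By Lemma 3.2, we can choose the signs of the basis functions so that
$$
\beta_{k-1}v_k=R_{k-1}K_{x_k},\qquad \beta_jv_{j+1}=R_jT_jv_j\quad(j\ge k),
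$$
with all $\beta_j>0$. We do the same for the other run. Then
$$
\beta'_{k-1}\le C\delta\le C\varepsilon,\qquad \beta'_j\le C|g'_j|\le C\varepsilon\quad(k\le j\le k+p). \tag{10}
$$
Define
$$
z_{k-1}=t\varphi,\qquad z_j=v_j-v'_j\quad(j\ge k),\qquad W_j=\sum_{i=k-1}^j\|z_i\|.
$$
For $k-1\le j\le k+p$ we have $\|P_j-P'_j\|\le2W_j$. We also have $\|P_j\psi\|=\|P_jq\|\le C_0$, since $\varphi$ vanishes on $X_j$. The identity
$$
s'_j-s_j=t\psi-tP_j\psi+(P'_j-P_j)e'
$$
and (8) now give $|\nabla(s'_j-s_j)|\le CW_j$ and $|\nabla^2(s'_j-s_j)|\le C(W_j+|t|/\delta)$ everywhere. By strong convexity,
$$
|x_{j+1}-x'_{j+1}|\le CW_j. \tag{11}
$$
Using the bound on third derivatives, we also obtain, for $k\le j\le k+p$,
$$
\|D_jH_j^{-1}-D'_j(H'_j)^{-1}\|\le C(W_j+|t|/\delta). \tag{12}
$$

*Step 3: the recurrence for the difference.* Put $y_j=\beta_jv_{j+1}-\beta'_jv'_{j+1}$. Let $G_{k-1}$ and $\bar D$ be the averages of $\nabla^2s'_{k-1}$ and of $E$ over the segment from $x'_k$ to $x_k$. Since $G_{k-1}(x_k-x'_k)=t\nabla\psi(x_k)$, we have
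$$
y_{k-1}=R_{k-1}(K_{x_k}-K_{x'_k})=tR_{k-1}\bar DG_{k-1}^{-1}\nabla\psi(x_k).
$$
By (8) and (9),
$$
\|y_{k-1}-FG_{k-1}^{-1}F^*z_{k-1}\|\le C\varepsilon\|z_{k-1}\|. \tag{13}
$$
For $k\le j<k+p$, put $G_j=H_j$ and write
$$
y_j=R_jT_jR_jz_j+R_jT_jP_jz_j+R_j(T_j-T'_j)v'_j+(R_j-R'_j)T'_jv'_j.
$$
We treat the four terms in order.

* By (9), $\|R_jT_jR_j-FG_j^{-1}F^*\|\le C\varepsilon$.
* We have $P_jz_j=(P'_{j-1}-P_{j-1})v'_j+\langle v_j,z_j\rangle v_j$ and $\|T_jv_j\|\le C\varepsilon$. The second term thus has norm at most $C(W_{j-1}+\varepsilon\|z_j\|)$.
* We have
$$
(T_j-T'_j)v'_j=\big(D_jH_j^{-1}-D'_j(H'_j)^{-1}\big)g'_j+D_jH_j^{-1}\big(E(x_j)-E(x'_j)\big)^*v'_j.
$$
By (11) and (12), the third term has norm at most $C\varepsilon(W_j+|t|/\delta)+CW_{j-1}$.
* Since $\|T'_jv'_j\|\le C\varepsilon$, the fourth term has norm at most $C\varepsilon W_j$.

Altogether,
$$
\|y_j-FG_j^{-1}F^*z_j\|\le C\big(W_{j-1}+\varepsilon\|z_j\|+\varepsilon|t|/\delta\big). \tag{14}
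$$

*Step 4: growth.* We prove by induction that
$$
|F^*z_j|\ge c\alpha\|z_j\|\qquad(k-1\le j\le k+p), \tag{15}
$$
$$
\beta'_{j-1}\|z_j\|\ge c\alpha^3\|z_{j-1}\|\qquad(k\le j\le k+p). \tag{16}
$$
The constants may deteriorate at each step, which is harmless because there are only $p+1$ steps. For $j=k-1$, inequality (15) follows from (9) and the choice of $\varphi$.

Assume the claims up to an index $j<k+p$, and put $u=G_j^{-1}F^*z_j$. By (10) and (16), we have $\|z_{i-1}\|\le C\alpha^4\|z_i\|$ for $k\le i\le j$. If $j\ge k$, we also have $|t|/\delta\le C\alpha^{-3}\|z_k\|$. Hence (13) or (14) gives
$$
\|y_j-Fu\|\le C\alpha^4\|z_j\|. \tag{17}
$$
The eigenvalues of $G_j$ lie in $[c,C]$. Therefore $|u|\ge c\alpha\|z_j\|$, and
$$
\|Fu\|\,\|z_j\|\ge u^\top F^*z_j\ge c|u|\,|F^*z_j|\ge c\alpha|u|\,\|z_j\|.
$$
It follows that $\|Fu\|\ge c\alpha|u|\ge c\alpha^2\|z_j\|$, and then that
$$
|F^*Fu|\ge\frac{\|Fu\|^2}{|u|}\ge c\alpha\|Fu\|\ge c\alpha^3\|z_j\|.
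$$
For small $\alpha$, inequality (17) now implies
$$
|F^*y_j|\ge c\alpha\|y_j\|,\qquad |F^*y_j|\ge c\alpha^3\|z_j\|. \tag{18}
$$
On the other hand, $y_j=\beta'_jz_{j+1}+(\beta_j-\beta'_j)v_{j+1}$, where $F^*v_{j+1}=0$ and $|\beta_j-\beta'_j|\le\|y_j\|$. Thus
$$
F^*y_j=\beta'_jF^*z_{j+1},\qquad \beta'_j\|z_{j+1}\|\le2\|y_j\|.
$$
Combined with (18) and $\|F\|\le\kappa$, these relations prove (15) and (16) for $j+1$.

To conclude, (10) and (16) give $\|z_k\|\ge|t|$. Since $|g'_j|^{1/2}\le\alpha^{7/2}$, they also give
$$
\|z_{j+1}\|\ge\frac{c\alpha^3}{|g'_j|}\|z_j\|\ge|g'_j|^{-1/2}\|z_j\|,\qquad k\le j<k+p.
$$
All $p$ factors are at least one, and at least $p-N$ of them are at least $\delta^{-1/4}$. Hence $|t|\delta^{-(p-N)/4}\le\|z_{k+p}\|\le2$. ■

We can now prove the main result. Lemma 3.5 implies that, almost surely, stagnation stops occurring at small scales. Lemma 3.3 implies that conditions 2 and 3 of Definition 3.3 are met within every $M$ iterations. Condition 1 must therefore fail regularly, and this is the information on the gradient that a rigorous step would otherwise supply.

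**Theorem 3.1** *Let $K$ be a Matérn kernel with $\nu>3$, and let Assumptions 3.1 and 3.2 hold. There is an integer $M$, depending only on $n,\nu,\nu'$, such that the following holds with probability one. If a run of Algorithm 2.1 has a nondegenerate limit $x_*$, then*
$$
\nabla f(x_*)=0.
$$
*Moreover, the errors $\Delta_k=\sup_{j\ge k}|x_j-x_*|$ satisfy*
$$
\Delta_{k+M}\le C\Delta_k^2 \tag{19}
$$
*for all large $k$, with a constant $C$ that may depend on the run. In particular, the R-order of convergence is at least $2^{1/M}$.*

**Proof.** There are countably many local classes, so it suffices to treat one.

*Stagnation occurs at finitely many scales.* Fix a sufficiently small $\alpha$, a value of $\delta$, and $\psi\in\mathcal F_\delta$. Let $Q$ be the set of trends in the class whose run has a stagnation with these parameters to which $\psi$ is adapted. By Lemma 3.5, each set $\{t:m+t\psi\in Q\}$ has diameter at most $2\delta^{2b+2}$.

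By (3), the coefficient of $\psi$ is conditionally normal, with standard deviation at least $c\delta^b$. Hence $Q$ has probability at most $C\delta^{b+2}$. For a given $\delta$ there are at most $\delta^{-b}$ choices of $\psi$ and at most $\delta^{-1}$ choices of $\alpha$. The union of the corresponding sets $Q$ thus has probability at most $C\delta$.

These bounds are summable over the negative powers of two. By the Borel–Cantelli lemma, for almost every trend in the class there is $\bar\delta>0$ such that its run has no stagnation with $\alpha$ sufficiently small and $\delta<\bar\delta$. Fix such a trend.

*A block of indices with very small $g_j$.* A block means a set of consecutive indices. Put
$$
\ell=N(p+2),\qquad M=(N+1)^{10}(\ell+1).
$$
Let $k_1$ be large, and put $\rho=\Delta_{k_1}>0$. Split the block $\{k_1,\dots,k_1+M-1\}$ into $N+1$ blocks of equal length. By Lemma 3.3 with $y=x_*$ and $\rho_j=\rho$, one of them satisfies $|g_j|\le\rho^{3/2}$ throughout. By (5), its points $x_j,x_{j+1}$ lie in a ball of radius $CM\rho^{3/2}\le\rho^{4/3}$.

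We repeat this argument inside the selected block, with $\rho^{4/3}$ in place of $\rho$, and continue for ten rounds in all. Since $(4/3)^{10}>17$, we obtain an index $i_0$ such that
$$
|g_j|\le\rho^{17},\qquad i_0-1\le j<i_0+\ell. \tag{20}
$$

*A well separated iterate in this block.* Let $I=\{i_0,\dots,i_0+\ell-1\}$, and apply Lemma 3.3 with
$$
y=x_{i_0},\qquad \rho_j=\ell\max_{i_0\le i\le j}|d_i|.
$$
Call $j\in I$ a record if $\rho_j=\ell|d_j|$. At a record, (5) gives $|g_j|\ge c\rho_j/\ell>\rho_j^{3/2}$. There are therefore at most $N$ records, and $i_0$ is one of them. By the choice of $\ell$, some record $i$ is followed by $p+1$ indices in $I$ that are not records.

By (6), one of the indices $k\in\{i,i+1\}$ satisfies $\delta_k\ge c|d_i|^2$. By (5) and (20), it also satisfies $\delta_k\le|d_{k-1}|\le C\rho^{17}$. Choose powers of two $\delta$ and $\alpha$ with
$$
2\delta<\delta_k\le4\delta,\qquad \rho^2\le\alpha<2\rho^2.
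$$
For large $k_1$ we have $\delta\le\alpha^7$ and $\delta<\bar\delta$. For $k\le j\le k+p$ we have $|g_j|\le\alpha^7$ and $\rho_j=\ell|d_i|$. All but at most $N$ of these indices satisfy
$$
|g_j|\le(\ell|d_i|)^{3/2}\le C\delta^{3/4}\le\delta^{1/2}.
$$

*Conclusion.* Conditions 2 and 3 of Definition 3.3 hold at $k$. Since the run does not stagnate there,
$$
\|R_{k-1}E(x_k)\|<\alpha<2\rho^2.
$$
By (4), $|\nabla f(x_k)|\le2\Lambda\rho^2$. Letting $k_1\to\infty$ gives $\nabla f(x_*)=0$.

For every $j\ge k-1$ we also have
$$
|\nabla s_j(x_k)|=|E(x_k)^*R_{k-1}P_je|\le2\Lambda\rho^2.
$$
Strong convexity then gives $|x_{j+1}-x_k|\le2\Lambda^2\rho^2$, and the same bound holds for $|x_*-x_k|$. Therefore
$$
\Delta_{k_1+M}\le\Delta_k\le4\Lambda^2\Delta_{k_1}^2,
$$
which is (19). ■

When the surrogate is minimized by continuous descent from the last iterate, convergence of the iterates need not be assumed. Call a run a *descent run* if, for each $k\ge1$, the point $x_{k+1}$ lies in the connected component of $\{x:s_k(x)\le s_k(x_k)\}$ that contains $x_k$.

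**Theorem 3.2** *Under the assumptions of Theorem 3.1, the following holds with probability one. Every bounded descent run with*
$$
\limsup_{k\to\infty}\lambda_{\min}\big(\nabla^2s_{k-1}(x_k)\big)>0
$$
*converges to a stationary point of $f$ and satisfies (19) for all large $k$.*

**Proof.** A subsequence of the run converges to a point $x_*$ with $\nabla s_\infty(x_*)=0$ and $\nabla^2s_\infty(x_*)\succ0$. Choose a ball $U$ centered at $x_*$ on whose closure $\nabla^2s_\infty$ is positive definite. For large $k$, the function $s_k$ has a unique stationary point $y_k$ in $U$, and $y_k\to x_*$. Moreover, $s_k(y_{k-1})<\min_{\partial U}s_k$ for large $k$.

Suppose that $x_k\in U$ for such a $k$. Then $x_k=y_{k-1}$, so the component of the sublevel set that contains $x_k$ does not meet $\partial U$. Hence $x_{k+1}\in U$. By induction, $x_{k+1}=y_k$ for all large $k$. The run thus has the nondegenerate limit $x_*$, and Theorem 3.1 applies. ■

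Our last result concerns a space-filling design followed by repeated global minimization of the surrogate. It makes no assumption on the behavior of the iterates. The fill distance of $X_0$ in a set $\Omega$ is $\sup_{x\in\Omega}\operatorname{dist}(x,X_0)$.

**Theorem 3.3** *Let the assumptions of Theorem 3.1 hold. Suppose that $f$ has a unique global minimizer $\hat x$ over a compact box $\Omega$, that $\hat x$ is interior, and that $\nabla^2f(\hat x)\succ0$. Let each search step minimize $s_k$ globally over $\Omega$.*

*For every $\eta>0$ there is $h>0$ with the following property. If $X_0\subset\Omega$ has fill distance at most $h$, then with probability at least $1-\eta$ the iterates converge to $\hat x$ and satisfy (19) for all large $k$.*

**Proof.** There are $\tau,\lambda>0$ and a closed ball $V$ around $\hat x$, interior to $\Omega$, with the following property. Every function within $\tau$ of $f$ in $C^2(\Omega)$ has Hessian at least $\lambda I$ on $V$, and has a unique global minimizer over $\Omega$, which lies in $V$.

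Take a test function $\zeta$ equal to one near $\Omega$, and put $e=\zeta(f-m)$. Choose $\Lambda$ so that $\|e\|\le\Lambda$ with probability at least $1-\eta$.

Let $\omega(X_0)$ be the supremum of the $C^2(\Omega)$ norms of the unit vectors of $\mathcal H$ that vanish on $X_0$. By (1), the unit ball of $\mathcal H$ is relatively compact in $C^2(\Omega)$. Any limit of functions that vanish on designs with fill distances tending to zero is zero on $\Omega$. Hence $\omega(X_0)\le\tau/\Lambda$ when $h$ is small enough.

On the event $\|e\|\le\Lambda$, every function $f-s_k=R_ke$ then has $C^2(\Omega)$ norm at most $\tau$, and so does $f-s_\infty$. The iterates therefore form a run in $V$ whose nondegenerate limit is the minimizer of $s_\infty$ over $\Omega$. By Theorem 3.1, almost surely on this event (19) holds and the limit is stationary for $f$. The only such point in $V$ is $\hat x$. ■

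## 4 An example of false convergence

Theorem 3.1 fails for an unperturbed trend, even when $f$ is strongly convex and the design is arbitrarily fine.

Let $n\ge2$, and let $\Pi$ be a hyperplane through the origin. The words even, odd, and symmetric refer to the reflection in $\Pi$. Take $m=m_0=|x|^2/2$, any symmetric design $X_0$, and an even function $e_1\in\mathcal H$ with $\kappa\|e_1\|\le1/4$.

Apply Algorithm 2.1 to $m_0+e_1$. All the surrogates have Hessians at least $\frac34I$. Since the kernel is radial, induction shows that each surrogate is even and that its unique stationary point lies in $\Pi$. The run has a nondegenerate limit $x_*\in\Pi$.

Now choose an odd test function $e_2$ that vanishes on $X_0$, has a nonzero normal derivative at $x_*$, and satisfies $\kappa\|e_2\|\le1/4$. The function
$$
f=m_0+e_1+e_2
$$
is strongly convex. It generates the same run, because $e_2$ vanishes on $\Pi\cup X_0$. However, $\nabla f(x_*)\ne0$.

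Keep this $f$ and $X_0$, and replace the trend by $m_0+Z$. Let $\zeta$ be a test function equal to one near $X_0$ and near the closed unit ball. On that ball,
$$
s_k=m_0+P_k(e_1+e_2)+R_k(\zeta Z).
$$
If $\kappa\|\zeta Z\|\le1/4$, then every $s_k$ has Hessian at least $\frac14I$ on the ball, and its gradient points outward on the boundary. The minimizers over the ball then form a run with a nondegenerate limit. By Theorem 3.1, almost surely on this event the run converges superlinearly to the minimizer of $f$.

Thus the method fails on this problem when the variance of $Z$ is zero, while its probability of success tends to one as the variance decreases to zero through positive values.

## 5 Concluding remarks

In the framework of [13], the rigorous step supplies gradient information that the search step may never collect. We have shown that, for a Matérn kernel with $\nu>3$ and a randomly perturbed trend, search steps that approach a nondegenerate limit almost surely collect this information themselves, and do so fast enough for superlinear convergence. Unlike the self-correction of [21], the mechanism needs no rule for replacing sample points and no criticality step.

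Several questions remain open. We do not know whether degenerate nonstationary limits also have probability zero. In Theorems 3.1 and 3.2 the limit is only shown to be first-order stationary. The integer $M$ given by the proof is very large, and we have not bounded the number of iterations before (19) takes effect. The proof uses Lipschitz continuous surrogate Hessians and compactly supported functions in $\mathcal H$, so it covers neither the Matérn kernel with $\nu=5/2$ nor the Gaussian kernel. It also assumes exact values, exact stationary points of the surrogates, and fixed kernel parameters. Outside these conditions, and whenever convergence must be guaranteed for every run, the rigorous step retains its role.
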